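# A short proof of the meta-pair error bound for dynamic transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic transfer learning, a classifier for the newest target task is learned from a source task and a history of earlier target tasks. Wu and He bounded its error by a weighted sum of empirical errors and empirical divergences over pairs of time stamps, plus the ideal combined error and a VC-dimension term. We give a short proof of this bound from the triangle inequality and two applications of Hoeffding's inequality. In their setting (binary labels, absolute loss, independent samples of equal size, weights fixed in advance), the proof covers all hypotheses simultaneously and shows that the VC-dimension term can be deleted. For classes of finite VC dimension or pseudo-dimension, one application of the classical single-sample VC inequality also allows data-dependent weights. The same step gives their meta-learning bound for differentiable models with a sufficiently small inner learning rate.

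**Keywords:** transfer learning, distribution shift, generalization error bound, $\mathcal H$-divergence, ghost sample

## 1. Introduction

A target task that changes over time may drift slowly for a while and then jump. Error bounds that follow the task from each time stamp to the next have to pay for every jump. Wu and He (2022a) therefore assigned a weight to every pair of an earlier and a later time stamp, called a meta-pair. Their main result (their Theorem 4.1) bounds the error on the newest task for any choice of these weights.

The established route to a bound of this kind (Ben-David et al., 2010) starts from an inequality between population quantities. It then replaces the errors and the divergences by their estimates. The second step needs uniform convergence for the class $\mathcal H\Delta\mathcal H$, and hence symmetrization, a growth-function bound and a bound on the complexity of $\mathcal H\Delta\mathcal H$. With many tasks, the resulting estimates must also be combined across samples.

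We never estimate a divergence. We compare the tasks directly on their samples, which leaves only the passage from empirical to expected error on the newest task. The hypothesis that comes closest to violating the bound can be chosen without looking at the newest sample. That sample is therefore a valid test set for it, and Hoeffding's inequality finishes the proof.

The contributions are as follows.

- We prove Theorem 4.1 of Wu and He (2022a) with Hoeffding's inequality as the only cited tool. For fixed weights and independent samples, the bound holds uniformly over the hypothesis class, with explicit constants and no complexity term.
- For classes of finite VC dimension or pseudo-dimension, we extend the bound to data-dependent weights. We also derive their meta-learning bound (their Theorem 4.2), specifying the differentiability and learning-rate conditions that it leaves implicit.

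Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the bounds, Section 5 proves them, and Section 6 concludes.

## 2. Related work

### 2.1. Transfer across several tasks

Comparing two tasks through an ideal joint hypothesis and the $\mathcal H\Delta\mathcal H$-divergence is due to Ben-David et al. (2010). Inequality (5) below is their argument, applied to empirical distributions. Multi-source bounds with empirical divergences were given by Zhao et al. (2017) and Pernes and Cardoso (2020), both with VC-dimension terms. Wen et al. (2019) used population discrepancies and Rademacher complexities, as did Mohri and Muñoz Medina (2012) for drifting distributions. Wu and He (2022b) treated dynamic tasks through consecutive time stamps, and Wu and He (2022a) extended this to all pairs.

The proofs of Wu and He (2022a) are not in the main text of their article, and we did not have access to its supplement. Our comparison of methods therefore refers to their stated bounds and to the works above. We use none of these transfer bounds.

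### 2.2. Ghost samples

Choosing a worst hypothesis on one sample and testing it on an independent one is the opening step of the symmetrization argument of Vapnik and Chervonenkis (1971). Bartlett et al. (2002) showed that, for a single distribution, the maximal discrepancy between two halves of a sample can replace a complexity term. We borrow both ideas. Our observation is that the newest target sample can serve as the ghost sample, although its distribution is different. The two-sample discrepancy that results is already paid for in the bound of Wu and He, so the remaining steps of the VC argument are unnecessary.

## 3. Preliminaries

### 3.1. Notation

Put $T=N+1$. The source task $\mathcal D_0$ and the target tasks $\mathcal D_1,\dots,\mathcal D_T$ are distributions on $\mathcal X\times\{0,1\}$. From each $\mathcal D_i$ we draw an i.i.d. sample $S_i=((x_{ki},y_{ki}))_{k=1}^m$, independently across time stamps. The target labels are hidden from the learner. As in Wu and He (2022a), they enter the bound through the empirical errors.

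Let $\mathcal H$ be a class of measurable functions $\mathcal X\to[0,1]$. Binary classifiers are a special case. As usual, suprema over $\mathcal H$ are assumed measurable. Define

$$
\epsilon_i(h)=\mathbb E_{\mathcal D_i}|h(x)-y|,\qquad
\hat\epsilon_i(h)=\frac1m\sum_{k=1}^m|h(x_{ki})-y_{ki}|,
$$

$$
\rho_i(h,h')=\frac1m\sum_{k=1}^m|h(x_{ki})-h'(x_{ki})|,\qquad
\hat d_{ij}=2\sup_{h,h'\in\mathcal H}|\rho_i(h,h')-\rho_j(h,h')|.
$$

For binary $\mathcal H$, $\hat d_{ij}$ is the empirical $\mathcal H\Delta\mathcal H$-divergence between $S_i$ and $S_j$. The ideal combined error is $\lambda=\min_{h\in\mathcal H}\sum_{i=0}^T\epsilon_i(h)$. We fix a minimizer $h^*$, which does not depend on the samples.

Throughout, $\delta\in(0,1)$ and

$$
t=\sqrt{\frac{\log(2/\delta)}{2m}}.
$$

We use the inequality of Hoeffding (1963) in the following form. *The average of $m$ i.i.d. variables with values in $[0,c]$ exceeds its expectation by more than $ct$ with probability at most $e^{-2mt^2}=\delta/2$. The same holds for falling below it by more than $ct$.*

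### 3.2. Problem definition

**Definition 3.1 (Meta-pair weights).** A *weighting* $w$ consists of numbers $w_{ij}\ge0$, for $0\le i<j\le T$, that sum to $1$. Set

$$
\eta_{ij}=\frac12\quad(j\le N),\qquad
\eta_{iT}=\frac12\left(1+\frac{\sum_{k<i}w_{ki}}{w_{iT}}\right),
$$

and write

$$
\hat\epsilon_w(h)=\sum_{i<j}w_{ij}\,\hat\epsilon_i(h),\qquad
\Delta_w=\sum_{i<j}w_{ij}\,\eta_{ij}\,\hat d_{ij}.
$$

Only the product $w_{iT}\eta_{iT}=\frac12(w_{iT}+\sum_{k<i}w_{ki})$ occurs, and this formula defines it when $w_{iT}=0$.

Theorem 4.1 of Wu and He (2022a) concerns a binary class of VC dimension $d$, a weighting $w$ and a hypothesis $h\in\mathcal H$. It states that, with probability at least $1-\delta$,

$$
\epsilon_T(h)\le\hat\epsilon_w(h)+\Delta_w+\mathcal O(\lambda+R),\tag{1}
$$

where

$$
R=\sqrt{\frac{d\log(2m)+\log(2/\delta)+\sum_{i<j}w_{ij}^2\log(1/\delta)}{2m}}.
$$

Our goal is to prove (1).

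## 4. Theoretical analysis

### 4.1. Generalization error bound

**Theorem 4.1 (Error bound without a complexity term).** *In the setting of Section 3, fix a weighting $w$ before the samples are drawn. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\epsilon_T(h)\le\hat\epsilon_w(h)+\Delta_w+\lambda+4\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{2}
$$

Since $t\le R$, this proves (1) with absolute constants, and for all $h$ at once. No assumption on the size of $\mathcal H$ is needed, because a rich class pays for its richness through $\Delta_w$. For example, if $\mathcal H$ realizes every binary labeling of two disjoint samples, their empirical divergence takes its largest value, $2$.

The second theorem lets the weights depend on the data and covers meta-learning. Gradients of binary-valued models vanish wherever they exist, so the meta-learning bound is of interest for real-valued models. For these we read "VC dimension" as pseudo-dimension. This is the largest number of points on which the class realizes every above/below pattern relative to some fixed thresholds. The two notions agree for binary classes.

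Given a model $\{h_\theta:\theta\in\mathbb R^p\}\subseteq\mathcal H$, an initialization $\bar\theta$ and an inner learning rate $\beta$, put $\bar h=h_{\bar\theta}$ and, for $0\le i\le T$,

$$
u_i=\nabla_\theta\,\hat\epsilon_i(h_\theta)\big|_{\bar\theta},\qquad
h_i=h_{\bar\theta-\beta u_i},\qquad
G_i=\frac1m\sum_{k=1}^m\Big\|\nabla_\theta h_\theta(x_{ki})\big|_{\bar\theta}\Big\|.
$$

**Theorem 4.2 (Adaptive weights and meta-learning).** *In the setting of Section 3, let $\mathcal H$ have pseudo-dimension at most $d$, where $1\le d\le m$. Put $v=\sqrt{2d\log(em/d)/m}$. With probability at least $1-\delta$, the following hold for all weightings $w$ simultaneously.*

*(a) Every $h\in\mathcal H$ satisfies*

$$
\epsilon_T(h)\le\hat\epsilon_w(h)+\Delta_w+\lambda+3t+v.
$$

*(b) Let $\bar\theta$ be any point at which all the maps $\theta\mapsto h_\theta(x_{ki})$ are differentiable. There is $\beta_0\in(0,1]$, depending on $\bar\theta$ and the samples, such that for $0<\beta\le\beta_0$,*

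$$
\epsilon_T(h_T)\le\sum_{i<j}w_{ij}\,\hat\epsilon_i(h_i)+\Delta_w+2\beta\sum_{i=0}^NG_i^2+\lambda+3t+v.
$$

*If $\nabla_\theta h_\theta(x)$ is $L$-Lipschitz in $\theta$ for every $x$, one can take $\beta_0=\min\{1,1/L\}$.*

We have $v\le3R$, because $\log(em/d)\le\log(2m)/\log2$. Thus (a) extends (1) to data-dependent weights. Part (b) gives Theorem 4.2 of Wu and He (2022a), with their unspecified "proper" learning rate taken to mean $\beta\le\beta_0$. The restriction $d\le m$ loses nothing, since for $d>m$ we have $R>1/2$ and their bounds are trivial.

### 4.2. Connection to existing bounds

The multi-source bound of Zhao et al. (2017) has a remainder that involves both the VC dimension and the logarithm of the number of sources. Theorem 4.1 involves neither. For data-dependent weights, Theorem 4.2(a) needs only the first. The next corollary needs only the second.

**Corollary 4.3.** *In the setting of Section 3, for every sample and every $h\in\mathcal H$,*

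$$
\min_w\big(\hat\epsilon_w(h)+\Delta_w\big)=\min_{0\le i\le N}\Big(\hat\epsilon_i(h)+\tfrac12\hat d_{iT}\Big).\tag{3}
$$

*Moreover, with probability at least $1-\delta$, inequality (2) holds for all $h$ and all $w$ simultaneously once $\log(2/\delta)$ is replaced by $\log(2(N+1)/\delta)$.*

So the empirical part of the bound is minimized by a single meta-pair that leads directly to the newest task.

All the upper bounds above remain true if $\hat d_{ij}$ is replaced by a larger quantity. For instance, if the hypotheses are $K$-Lipschitz on a metric space, then $|h-h'|$ is $2K$-Lipschitz. One may then use $4K$ times the Wasserstein-1 distance between the empirical input distributions.

## 5. Proofs

### 5.1. Proof of Theorem 4.1

We first bound the *empirical* error on the newest task.

**Lemma 5.1.** *There is an event $E$ of probability at least $1-\delta/2$ on which, for all $h\in\mathcal H$ and all weightings $w$,*

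$$
\hat\epsilon_T(h)\le\hat\epsilon_w(h)+\Delta_w+\lambda+2t.
$$

*Proof.* Substituting the definition of $\eta_{ij}$ and using $\hat d_{TT}=0$ gives

$$
\Delta_w=\frac12\sum_{i<j}w_{ij}\hat d_{ij}+\frac12\sum_{k<i\le N}w_{ki}\hat d_{iT}
=\sum_{i<j}w_{ij}\,\frac{\hat d_{ij}+\hat d_{jT}}2.\tag{4}
$$

For each pair $i<j$, the triangle inequality and the definition of $\hat d$ give

$$
\begin{aligned}
\hat\epsilon_T(h)
&\le\hat\epsilon_T(h^*)+\rho_T(h,h^*)\\
&\le\hat\epsilon_T(h^*)+\rho_i(h,h^*)+\tfrac12(\hat d_{ij}+\hat d_{jT})\\
&\le\hat\epsilon_i(h)+\tfrac12(\hat d_{ij}+\hat d_{jT})+\big[\hat\epsilon_i(h^*)+\hat\epsilon_T(h^*)\big].
\end{aligned}\tag{5}
$$

To bound the bracket for all $i$ at once, group the $k$-th examples of all the tasks and set

$$
V_k=\max_{0\le i\le N}|h^*(x_{ki})-y_{ki}|+|h^*(x_{kT})-y_{kT}|.
$$

The $V_k$ are i.i.d. with values in $[0,2]$. Bounding the maximum by the sum shows that $\mathbb EV_k\le\lambda$. By Hoeffding's inequality, the event $E=\{\frac1m\sum_kV_k\le\lambda+2t\}$ has probability at least $1-\delta/2$. The bracket in (5) is at most $\frac1m\sum_kV_k$ for every $i\le N$. On $E$, averaging (5) with weights $w_{ij}$ and using (4) proves the lemma. ∎

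*Proof of Theorem 4.1.* Let

$$
\Phi=\sup_{h\in\mathcal H}\big(\epsilon_T(h)-\hat\epsilon_w(h)\big).
$$

We must show that $\Phi\le\Delta_w+\lambda+4t$ with probability at least $1-\delta$.

The function inside the supremum does not involve $S_T$. Fix $S_0,\dots,S_N$, and choose $g\in\mathcal H$ with $\epsilon_T(g)-\hat\epsilon_w(g)\ge\Phi-t$. Now draw $S_T$. Since $g$ is fixed, Hoeffding's inequality gives $\epsilon_T(g)\le\hat\epsilon_T(g)+t$ except with probability $\delta/2$. If this inequality and $E$ both hold, then Lemma 5.1 applied to $g$ yields

$$
\Phi\le\hat\epsilon_T(g)-\hat\epsilon_w(g)+2t\le\Delta_w+\lambda+4t.
$$

Hence, for every value of $S_0,\dots,S_N$, the event $E\cap\{\Phi>\Delta_w+\lambda+4t\}$ has conditional probability at most $\delta/2$. Integrating over $S_0,\dots,S_N$ and adding $\Pr(E^c)\le\delta/2$ completes the proof. ∎

This finishes the proof of the main bound (1). The rest of the section concerns the extensions.

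### 5.2. Proof of Theorem 4.2

We use the single-sample VC inequality (Mohri et al., 2018, Theorem 11.8; Corollary 3.19 for binary classes). *If a class of $[0,1]$-valued loss functions has pseudo-dimension at most $d$, where $1\le d\le m$, then with probability at least $1-\delta/2$ over $m$ i.i.d. examples, the expectation of every member is at most its sample average plus $v+t$.*

The loss $|h(x)-y|$ equals $h(x)$ if $y=0$ and $1-h(x)$ if $y=1$. Reflecting the values at some points does not affect shattering, so the loss class has pseudo-dimension at most $d$. Applying the inequality to $S_T$ alone, we find that with probability at least $1-\delta$ both $E$ and

$$
\epsilon_T(h)\le\hat\epsilon_T(h)+v+t\qquad\text{for all }h\in\mathcal H\tag{6}
$$

hold. We work on this event. Part (a) follows at once from (6) and Lemma 5.1.

For (b), note that $|h_\theta(x)-y|=y+(1-2y)h_\theta(x)$. Thus $\theta\mapsto\hat\epsilon_i(h_\theta)$ is differentiable at $\bar\theta$, and $\|u_i\|\le G_i$. We claim that for all sufficiently small $\beta>0$ and all $0\le i\le T$,

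$$
\Big|\hat\epsilon_i(h_i)-\hat\epsilon_i(\bar h)+\beta\|u_i\|^2\Big|\le\beta\|u_i\|^2.
$$

If $u_i=0$, both sides vanish. Otherwise the left side is $o(\beta)$ by differentiability. There are finitely many $i$, so one $\beta_0\in(0,1]$ serves for all of them. If the gradients are $L$-Lipschitz, Taylor's formula bounds the left side by $L\beta^2\|u_i\|^2/2$, so $\beta_0=\min\{1,1/L\}$ works.

Consequently, for $0<\beta\le\beta_0$,

$$
\hat\epsilon_i(h_i)\le\hat\epsilon_i(\bar h)\le\hat\epsilon_i(h_i)+2\beta G_i^2.\tag{7}
$$

Apply (6) to $h_T$, then the first inequality of (7) with $i=T$, and then Lemma 5.1 to $\bar h$:

$$
\epsilon_T(h_T)\le\hat\epsilon_T(\bar h)+v+t\le\hat\epsilon_w(\bar h)+\Delta_w+\lambda+3t+v.
$$

The second inequality of (7) gives $\hat\epsilon_w(\bar h)\le\sum_{i<j}w_{ij}\hat\epsilon_i(h_i)+2\beta\sum_{i=0}^NG_i^2$, which proves (b). ∎

### 5.3. Proof of Corollary 4.3

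The definition of $\hat d$ implies $\hat d_{iT}\le\hat d_{ij}+\hat d_{jT}$. By (4), the left side of (3) is therefore at least the right side. The weighting concentrated on $(i,T)$ has value $\hat\epsilon_i(h)+\frac12\hat d_{iT}$, which gives equality. For the second statement, apply Theorem 4.1 to each of these $N+1$ weightings with $\delta/(N+1)$ in place of $\delta$, take a union bound, and use (3). ∎

## 6. Conclusion

The meta-pair bound of Wu and He follows from a triangle inequality on the samples and two Hoeffding bounds. One controls the ideal hypothesis. The other controls a nearly worst hypothesis, chosen before the newest sample is drawn. For independent samples and fixed weights, the empirical divergences already account for the complexity of the hypothesis class, and no VC term is needed.
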